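# A Sparse Newton Method for Exact and Entropic Optimal Transport with a Step Count Independent of the Larger Marginal

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport (OT) between $m$ and $n\le m$ points has a semi-dual formulation with only $n$ unknowns. Pan, Li, Dai and Yan built a sparse Newton method on this formulation and proved local quadratic convergence. Their constants can be exponential in the inverse regularization, and they left the worst-case complexity open. We give a sparse Newton method that solves both exact and entropic OT to accuracy $\epsilon$ in $\sqrt n\,\log^{O(1)}(n/\epsilon)$ steps. This count does not depend on $m$, on the marginals, or on the regularization parameter. Every step starts in a region of quadratic convergence whose constant is polylogarithmic. A step takes $\widetilde O(mn)$ time and $\widetilde O(m)$ memory, and it tolerates inexact linear solves. For high-accuracy methods with steps of this cost, the best earlier count known to us is $\widetilde O(\min\{n,\sqrt m\})$.

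## 1 Introduction

Optimal transport compares two probability distributions through the cheapest way of moving one onto the other. For a cost matrix $C\in[0,1]^{m\times n}$ and positive probability vectors $a,b$, we consider

$$
\min_{X\in\Omega}\ f_\eta(X):=\langle C,X\rangle+\eta\,\phi(X),\qquad 
\Omega=\{X\ge0: X\mathbf 1=a,\ X^\top\mathbf 1=b\},\tag{1}
$$

where $\phi(X)=\sum_{ij}X_{ij}\log X_{ij}$ and $2\le n\le m$. The case $\eta=0$ is exact OT, and $\eta>0$ gives entropic OT (EOT) [2].

The Inexact Bregman Sparse Newton method (IBSN) of Pan, Li, Dai and Yan [1] solves exact OT through a sequence of entropic subproblems. Its inner iterations converge quadratically near each subproblem solution. With sufficiently tight inner tolerances, its error after $K$ outer iterations is $O(\eta/K)$.

These results do not bound the total work. The quadratic constant rests on an eigenvalue bound that can be exponentially small in $1/\eta$. The sparsification threshold tends to zero, so eventually no entry is dropped. The Newton systems are also assumed to be solved exactly. Conditioning, worst-case complexity and inexact directions are all listed as limitations in [1].

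In this paper we replace thresholding by a barrier that smooths each row at its own scale and vanishes on most entries. The reduction from $m+n$ to $n$ then applies to the number of Newton steps.

**Contribution.** Our results are the following.

- We solve (1) to accuracy $\epsilon$ in $\sqrt n\log^{O(1)}(n/\epsilon)$ Newton steps, for every $m$ and every $\eta\in[0,1]$ (Theorem 5.4). For the subproblems of [1], the dependence on $1/\eta$ becomes polylogarithmic (Corollary 5.5).
- We prove quadratic convergence with constant $\log^{O(1)}(n/\epsilon)$ in a local norm (Theorem 5.1), while the barrier uses only $\widetilde O(m)$ entries of $C$ (Theorem 4.4).
- We compute each step inexactly, at the cost of polylogarithmically many gradient evaluations (Theorem 5.2).

**Notation.** We write $e=(i,j)$ for a matrix entry. For an array $\tau_{ij}$, the symbol $\tau_i$ denotes the row sum. The norm $\|\cdot\|$ is Euclidean. A dot denotes the derivative along a direction $h$. The notation $\widetilde O$ hides powers of $\log(m/\epsilon)$. Memory bounds exclude the read-only input.

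## 2 Related Work

**Newton and Bregman methods for OT.** Sparse and truncated Newton methods for EOT appear in [3, 4]. Inexact Bregman outer loops are studied in [1, 5, 6]. Hou, Tang and Toh [7] prove linear and superlinear outer rates for exact proximal steps. The damped Newton method for semi-discrete OT [8] handles a continuous source, under regularity assumptions on the cost and the density.

**Iteration complexity.** The table lists methods whose iterations cost $\widetilde O(mn)$.

| Method | Problem | Iterations |
|---|---|---|
| Extragradient [9] | OT | $\widetilde O(1/\epsilon)$ |
| Box-constrained Newton or interior point [10] | EOT | $\widetilde O(\min\{1/\eta,\sqrt{mn}\})$ |
| Lee–Sidford interior point [11] | OT | $\widetilde O(\sqrt{m})$ |
| Cutting planes on the semi-dual [12] | both | $\widetilde O(n)$ |
| **This paper** | both | $\sqrt n\log^{O(1)}(n/\epsilon)$ |

The universal barrier [13] on the semi-dual epigraph gives about $\sqrt n$ steps in principle, but each step requires high-dimensional integration. Min-cost flow algorithms [14, 15] have smaller total sequential time than ours. Low-memory solvers are given in [16, 17].

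**Lewis weight barriers.** Our starting point is the barrier of Lee and Sidford [11], written as an optimization over ellipsoids as in [18, 19]. Weights on blocks whose total is controlled by the ambient dimension occur in [20]. Letting eliminated variables depend affinely on the remaining ones is the idea behind the inscribed ellipsoids of [21]. Our random perturbation is in the spirit of the exponential shifts of [22]. The ingredient we add is a radius variable for each row, which keeps rows of arbitrarily small weight under control.

## 3 Background

The semi-dual of (1) minimizes

$$
\mathcal L_\eta(\gamma)=-b^\top\gamma+\eta\sum_i a_i\log\sum_j e^{(\gamma_j-C_{ij})/\eta}.
$$

For $\eta=0$, the term of row $i$ is $a_i\max_j(\gamma_j-C_{ij})$. For $\eta>0$, the Hessian is $\eta^{-1}\sum_i a_i(\operatorname{diag}P_i-P_iP_i^\top)$, where $P_i$ is the softmax vector of row $i$.

Fix $\epsilon\in(0,1/2]$ and a large absolute integer constant $c_0$, and set

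$$
\Lambda=\lceil\log_2(n/\epsilon)\rceil,\quad p=c_0\Lambda^2,\quad q=p+3,\quad 
\delta=\frac1{4(n+1)q^2},\quad t_0=\frac1{16},\quad t_{\max}=\frac{n(n+3)}\epsilon .
$$

It suffices to reach accuracy $O(\epsilon)$. After dividing $C,\eta,\epsilon$ by a common factor $O(\log(n/\epsilon))$, we may assume $\eta\le1/(2\Lambda)$.

We write $A\lesssim B$ if $A\le p^cB$ for an absolute constant $c$. A positive number is *moderate* if its logarithm is $O(\Lambda+\log p)$ in absolute value. These implied constants do not depend on $c_0$. We take $c_0$ so large that every moderate number in the proofs lies strictly between $2^{-p/\Lambda}$ and $2^{p/\Lambda}$.

To obtain a starting point, we add a row $0$ and a column $0$. Their costs are $C_{00}=0$ and $C_{i0}=C_{0j}=1$ for $i,j\ge1$. Entries with $i,j\ge1$ are called *original*. Sums include the added entries unless stated otherwise. The row weights are $w_0=1$ and $w_i=a_i+\epsilon/m$, so $\sum_iw_i\le3$.

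For potentials $\zeta,\gamma$ with $\gamma_0=0$, define

$$
s_e=C_e-\zeta_i-\gamma_j,\qquad U_e=w_i\exp(1-s_e/\eta),\qquad 
Z=-\bar a^\top\zeta-\bar b^\top\gamma+\eta\sum_eU_e .
$$

We set $U_e=0$ if $i=0$ or $\eta=0$. The enlarged marginals $\bar a,\bar b$ come from Lemma 4.2.

## 4 Methodology

Section 4.1 constructs the barrier, and Section 4.2 states the algorithm.

### 4.1 A sparse barrier

Attach a point $x_i\in\mathbb R^n$ and a radius $r_i>0$ to each row. Attach a point $y_j\in\mathbb R^n$ to each column. We require $y_0=0$, and $Y=[y_1,\dots,y_n]$ must be upper triangular with positive diagonal. The variable is $z=(\zeta,\gamma,r,x,Y)$, restricted to $s_e>0$ for all $e$. Define

$$
N_e=\sqrt{r_i^2+\|x_i-y_j\|^2},\qquad 
T_e=\Big(\frac{\theta_eN_e}{s_e}\Big)^p\frac{N_e^3}{r_i},
$$

$$
\Psi(z)=\sum_e w_i\varphi(T_e)-\sum_iw_i\log r_i-\log\det Y,\qquad G_t=tZ+\Psi .\tag{2}
$$

The cutoff $\varphi$ vanishes on $[0,\delta]$. Its derivative is $\varphi'(\delta(1+u))=10u^3-15u^4+6u^5$ for $u\in[0,1]$, and $\varphi'=1$ beyond $2\delta$. Thus $\varphi$ is convex, nondecreasing and $C^3$. An entry is *active* if $T_e>\delta$.

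On original entries we set $\theta_e=2^{\xi_e/\Lambda}$. The integers $\xi_e\in[0,\Lambda]$ are random, with $\Pr[\xi_e\ge k]=2^{-k}$ for $0\le k\le\Lambda$. They are $J$-wise independent, where $J$ is an even integer equal to a sufficiently large multiple of $m\Lambda^3\lceil\log m\rceil$.

The derivatives of $\Psi$ are expressed through

$$
\tau_e=w_i\varphi'(T_e)T_e,\qquad \kappa_e=q\tau_e/N_e^2,\qquad B_e=p\tau_e/(ts_e).
$$

The plan associated with $z$ is $X=U+B$. A stationary point of $G_t$ with $t\in[t_0,t_{\max}]$ is called a *center* and is denoted by $z_t$.

**Lemma 4.1.** *Along any line,*

$$
(q+1)\frac{\ddot T_e}{T_e}\ \ge\ \frac{\dot s_e^2}{s_e^2}+\frac{\dot r_i^2}{r_i^2}+\frac{\|\dot x_i-\dot y_j\|^2}{N_e^2}.
$$

*In particular, $G_t$ is convex.*

**Lemma 4.2.** *One can choose explicitly $\theta_e\in[1,256]$ on the added entries, vectors $\bar a,\bar b$ with equal sums, and a center $z_{t_0}$ at which no original entry is active. The number $\bar a_0$ is moderate, and for $i,j\ge1$,*

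$$
w_i\le\bar a_i\le(1+\epsilon)w_i,\qquad \bar b_j\ge b_j+\epsilon/n,\qquad \sum_{j\ge1}\bar b_j\le1+2\epsilon .
$$

*Every nonnegative matrix with marginals $\bar a,\bar b$ has $X_{00}\ge1/n$.*

Two quantities govern the method. The total weight $\sum_e\tau_e$ determines the number of steps, and the number of active entries determines their cost. The next two theorems bound them.

**Theorem 4.3.** *At every center the following hold.*

*(i) The plan $X$ has marginals $\bar a,\bar b$, and*

$$
\sum_j\kappa_{ij}(x_i-y_j)=0,\qquad \kappa_ir_i^2=\tau_i+w_i,\qquad 
\sum_e\kappa_e(x_i-y_j)(x_i-y_j)^\top=I_n .\tag{3}
$$

*(ii) $\tau_i+w_i\le q\tau_i$ and $p\sum_e\tau_e\le n+3$.*

*(iii) All $s_e,N_e,r_i$ are moderate, and each $T_e$ has a moderate upper bound. Every entry has $N_e\le2s_e$, and every active entry has $s_e\le512N_e$.*

*(iv) $\eta\lesssim r_i$ for $i\ge1$.*

The identities (3) connect the barrier to the semi-dual. Put $P_{ij}=\kappa_{ij}/\kappa_i$. Then $(Y^\top Y)^{-1}$ equals $\sum_i\kappa_i(\operatorname{diag}P_i-P_iP_i^\top)$ with index $0$ deleted, which has the form of a semi-dual Hessian.

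**Theorem 4.4.** *With probability at least $1-2^{-m}$, the following holds for all $z$ simultaneously. If $\max_eT_e(z)<2^{p/\Lambda}$, then only $O(m\Lambda^3\log m)$ entries satisfy $T_e(z)\ge2^{-p/\Lambda}$.*

### 4.2 The proposed algorithm

The points $(x,Y)$ are too large to store, so we represent them by sparse weights. For $\kappa\ge0$, let

$$
S_\kappa(x,Y)=\tfrac12\sum_e\kappa_e\|x_i-y_j\|^2-\log\det Y .
$$

At any $z$, the functions $G_t$ and $S_{\kappa(z)}$ have the same gradient in $(x,Y)$. A *stored point* consists of $\zeta,\gamma,r$ and $\widetilde O(m)$ weights $\hat\kappa$. Its $(x,Y)$ part is defined to be the minimizer of $S_{\hat\kappa}$.

**Algorithm 1 (sparse Newton step $z\mapsto z^+$).**

1. Compute $z'=z-\nabla^2G_t(z)^{-1}\nabla G_t(z)$.
2. Return the stored point with the $\zeta,\gamma,r$ of $z'$ and the weights $\kappa(z')$.

Let $L=p^{O(1)}$ be the constant of Section 5, and let $\rho=1/(8L^3)$.

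**Algorithm 2 (complete method).**

1. Draw $\xi$, and set $t=t_0$ and $z=z_{t_0}$.
2. While $t<t_{\max}$, set $t\leftarrow\min\{t_{\max},(1+\rho/(L\sqrt n))t\}$ and apply Algorithm 1 once.
3. Apply Algorithm 1 another $O(\log p)$ times.
4. Restrict $X(z)$ to the original entries. As in [23], scale down the rows that exceed $a$ and then the columns that exceed $b$. Add the missing mass by the north-west corner rule.
5. Return the resulting plan $\widehat X$ and $(\gamma_1,\dots,\gamma_n)$.

Each Newton step may have error $\sigma=2^{-p}\rho$ in the norm $\|\cdot\|_t$ defined below.

Line 2 is an inexact Bregman proximal iteration. Indeed, $z_{t'}$ minimizes $Z(z)+D_{G_t}(z,z_t)/(t'-t)$, where $D_{G_t}$ is the Bregman divergence of $G_t$.

## 5 Theoretical Analysis

We first analyze one step and then count the steps. All proofs are in Appendix B.

### 5.1 Inner convergence analysis

Evaluate the following quantities at a center $z_t$. Put $\lambda_e=tU_e/\eta$ if $s_e\le p\eta$, and $\lambda_e=0$ otherwise. For a direction $h$, define

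$$
|h|_e^2=\frac{\dot s_e^2+\|\dot x_i-\dot y_j\|^2}{N_e^2}+\frac{\dot r_i^2}{r_i^2},\qquad 
\|h\|_\infty=\max_e|h|_e,\qquad \|h\|_\tau^2=\sum_e\tau_e|h|_e^2,
$$

$$
\|h\|_H^2=\|h\|_\tau^2+\sum_e\lambda_e\dot s_e^2,\qquad \|h\|_t=\max\{\|h\|_H,\|h\|_\infty\}.
$$

**Theorem 5.1.** *There is $L=\log^{O(1)}(n/\epsilon)$ with the following property. If $z_t$ is a center and $\|z-z_t\|_t\le1/L$, then*

$$
L^{-1}\|h\|_H^2\le\nabla^2G_t(z)[h,h]\le L\|h\|_H^2\quad\text{for all }h .
$$

*Moreover, Algorithm 1 is well defined and*

$$
\|z^+-z_t\|_t\le L\,\|z-z_t\|_t^2 .
$$

Together with convexity, this shows that $G_t$ has at most one stationary point.

**Complexity of a Newton step.** The Newton system has $\Theta(mn)$ unknowns. Its preconditioner splits into $O(n)$ sparse Laplacian blocks, which can be processed one at a time.

**Theorem 5.2.** *Assume the event of Theorem 4.4, and let $z$ be a stored point with $\|z-z_t\|_t\le1/L$. A stored point within distance $\sigma$ of $z^+$ can be computed with $\widetilde O(mn)$ operations, $\widetilde O(m)$ memory and $\widetilde O(1)$ passes over $C$. Numbers with $\widetilde O(1)$ bits suffice. The failure probability is at most $(\epsilon/m)^c$ for any prescribed constant $c$.*

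### 5.2 Global convergence

The bound on the total weight limits the speed of the centers.

**Lemma 5.3.** *The constant $L$ can be chosen so that the following also holds. Let $z_t$ be a center, and suppose $t'\le t_{\max}$ and $0\le t'/t-1\le1/(L\sqrt n)$. Then $z_{t'}$ exists, and*

$$
\|z_{t'}-z_t\|_t\le L\sqrt n\,(t'/t-1),\qquad \|h\|_{t'}\le L\|h\|_t\quad\text{for all }h .
$$

This leads to the main result.

**Theorem 5.4.** *Let $2\le n\le m$, $C\in[0,1]^{m\times n}$, $\eta\in[0,1]$ and $\epsilon\in(0,1/2]$. After the rescaling of Section 3, Algorithm 2 performs*

$$
\sqrt n\,\log^{O(1)}(n/\epsilon)
$$

*Newton steps, with absolute implied constants. With probability at least $1-1/m$, each step takes $\widetilde O(mn)$ operations, the memory is $\widetilde O(m)$, and the output satisfies*

$$
\widehat X\in\Omega,\qquad f_\eta(\widehat X)\le\min_\Omega f_\eta+\epsilon,\qquad 
\mathcal L_\eta(\gamma)\le\min\mathcal L_\eta+\epsilon .
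$$

*For $\eta=0$ the plan has $\widetilde O(m)$ nonzero entries. For $\eta>0$ it is represented implicitly by $\widetilde O(m)$ numbers.*

The theorem also applies to the subproblem of [1], which minimizes $\langle C,X\rangle+\eta D_\phi(X,X^k)$ over $\Omega$. Here $D_\phi$ is the Kullback–Leibler divergence. Let $X^{k\star}$ be the solution. Let $X^k(\gamma)$ be the matrix $X^k_{ij}e^{(\gamma_j-C_{ij})/\eta}$ with its rows rescaled to have sums $a$.

**Corollary 5.5.** *Let $X^k>0$, $\eta>0$ and $\mu\in(0,1/2]$. Let $\Delta\ge\eta$ bound the oscillation of every row of $C-\eta\log X^k$. With probability at least $1-1/m$, a vector $\gamma$ satisfying $D_\phi(X^{k\star},X^k(\gamma))\le\mu$ is found in*

$$
\sqrt n\,\log^{O(1)}\frac{n\Delta}{\eta\mu}
$$

*Newton steps.*

This is the inner stopping criterion of [1], with the Bregman projection onto $\Omega$.

## 6 Conclusion

Exact and entropic OT can be solved by sparse Newton steps whose number depends only on the smaller dimension and the accuracy. For $m\ge n^2$, the count improves quadratically on the earlier high-accuracy bounds of Section 2, up to logarithms. The analysis also controls the conditioning, the sparsity and the errors of the linear solves.

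## Appendix A. Limitations

The bounds concern Algorithm 2, and we do not claim them for unmodified IBSN. Quadratic convergence is toward a center, which approximates the solution of (1). The logarithmic exponents have not been optimized, and the method has not been tested numerically. For $\eta=0$ and $m=O(n)$, the step count only matches [11] up to logarithms.

## Appendix B. Proofs of Theoretical Results

We use the following published results.

- **Random projection [24].** For $k$ fixed points, a scaled random sign matrix with $O(\alpha^{-2}\log(k/\pi))$ rows preserves all squared distances within $1\pm\alpha$, with probability at least $1-\pi$.
- **Sign patterns [25].** If $\ell\ge V\ge2$, then $\ell$ polynomials of degree at most $D$ in $V$ real variables have at most $(50D\ell/V)^V$ sign patterns.
- **Limited independence [26].** Let $J\ge4$ be even. A sum $A$ of $J$-wise independent variables in $[0,1]$ with mean $\mu$ satisfies $\Pr[|A-\mu|\ge u]\le8((J\mu+J^2)/u^2)^{J/2}$.
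- **Laplacian tools [27, 28].** A symmetric diagonally dominant system with $k$ nonzeros can be solved to relative error $\alpha$ in $k\log^{O(1)}k\cdot\log(1/\alpha)$ operations. A graph on $O(m)$ vertices has a factor-two spectral sparsifier with $\widetilde O(m)$ edges. It can be computed in one pass, with $\widetilde O(m)$ memory and $\widetilde O(1)$ amortized operations per edge. Both algorithms succeed with high probability.

### B.1 Proof of Lemma 4.1

Drop the indices and put

$$
\ell=\log T,\quad \nu=\dot N/N,\quad u=\dot s/s,\quad v=\dot r/r,\quad 
\omega^2=(\dot r^2+\|\dot x-\dot y\|^2)/N^2 .
$$

Then $\omega^2\ge\nu^2$ and $(\log N)''=\omega^2-2\nu^2$. With $A=\dot\ell^2+pu^2+v^2$, we get

$$
\ddot T/T=\dot\ell^2+\ddot\ell=A-q\nu^2+q(\omega^2-\nu^2).
$$

Since $q\nu=\dot\ell+pu+v$, Cauchy–Schwarz gives $q^2\nu^2\le(p+2)A=(q-1)A$. Hence $A-q\nu^2\ge A/q\ge\nu^2$.

It follows that $\ddot T/T\ge\omega^2$ and $q\ddot T/T\ge u^2+v^2$. Adding these gives the stated inequality. Every term of (2) is therefore convex. ∎

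### B.2 Proof of Lemma 4.2

*Row $0$.* For $j\ge1$, put $b'_j=b_j+\epsilon/n$ and $P_j=b_j'^2/(16n)$. Then $\sum_{j\ge1}P_j\le1/(4n)$. Define

$$
P_0=1-\sum_{j\ge1}P_j,\qquad \omega=\frac{n+q}{q-1}\in[1,n],\qquad 
u_j=1+(\omega-1)P_j,\qquad K=n(25q/p)^2 .
$$

For $j\ge1$ we have $1\le u_j\le\min\{5/4,u_0\}$.

Let $(x_0,Y)$ minimize $S_\kappa$ for the star with weights $\kappa_{0j}=KP_j$, and let $r_0^2=\omega/K$. The vectors $v_j=\sqrt{KP_j}(y_j-x_0)$ satisfy $\sum_j\sqrt{P_j}v_j=0$ and $\sum_jv_jv_j^\top=I_n$, by the differentiation carried out in B.3. Their Gram matrix is therefore $I-\sqrt P\sqrt P^\top$, so

$$
N_{0j}^2=u_j/(KP_j).
$$

In particular, $N_{00}^2\le(n+1/3)/K$ and $N_{0j}^2\ge4n/K$ for $j\ge1$. Thus $N_{00}\le\frac23N_{0j}$.

*Slacks and the other rows.* For $i,j\ge1$, set

$$
s_{0j}=\frac{16pu_j}{qb'_j}=100\sqrt{u_j}\,N_{0j},\quad s_{00}=50N_{00},\quad 
s_{i0}=\frac{16p}{q-1},\quad x_i=0,\quad r_i=\frac{s_{i0}}{100}.
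$$

The added entries form a spanning tree, so these slacks determine $\zeta,\gamma$. We have $s_{i0},s_{0j}\ge8$ and $s_{00}\le s_{0j}/3$. Every original entry satisfies

$$
s_{ij}=s_{i0}+s_{0j}-s_{00}+C_{ij}-2 .\tag{4}
$$

Hence $s_{ij}\ge s_{i0}+s_{0j}/3$, while $N_{ij}\le r_i+N_{0j}+N_{00}\le s_{ij}/20$. All these lengths are moderate and $\theta_{ij}\le2$, so $T_{ij}<\delta$.

*Stationarity.* Choose $\theta$ on the added entries so that $T_{0j}=u_j/q$ for $j\ge0$ and $T_{i0}=1/(q-1)$ for $i\ge1$. These values exceed $2\delta$. On these entries $s_e/N_e\in[50,112]$, so

$$
\theta_e=(s_e/N_e)(T_er_i/N_e^3)^{1/p}\in[25,224].
$$

Now $\kappa_{0j}(z)=KP_j$, and each row $i\ge1$ has $x_i=y_0$ as its only active neighbor. So the gradient in $(x,Y)$ vanishes.

The gradient in $r_i$ vanishes when $\kappa_ir_i^2=\tau_i+w_i$. For $i=0$ this reads $\omega=(n+\omega)/q+1$. For $i\ge1$ it reads $q\tau_i=\tau_i+w_i$. Both hold.

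Define $\bar a,\bar b$ as the marginals of $U+B$ at this point with $t=t_0$. Then the gradient in $(\zeta,\gamma)$ vanishes as well.

*Marginals.* We have $B_{i0}=w_i$ and $B_{0j}=b'_j$. The number $B_{00}$ is moderate and at least $3\max_jb_j'\ge3/n$. Also

$$
U_e\le w_ie^{1-16\Lambda}\le w_i(\epsilon/n)^{20},\qquad\text{so}\qquad \sum_eU_e\le\epsilon/n .
$$

The stated bounds on $\bar a,\bar b$ follow. Any plan with these marginals has

$$
X_{00}\ge\bar a_0-\sum_{j\ge1}\bar b_j\ge B_{00}-\epsilon/n\ge1/n .\qquad∎
$$

### B.3 Proof of Theorem 4.3

(i) Differentiation in $\zeta,\gamma$ gives the marginals. The sum of column $0$ is then correct because $\bar a,\bar b$ have equal totals. Differentiation in $x_i$ and $r_i$ gives the first two identities of (3).

For the third, use the direction $\dot x_i=Mx_i$, $\dot y_j=My_j$ with $M$ upper triangular. It gives $\sum_e\kappa_e(x_i-y_j)^\top M(x_i-y_j)=\operatorname{tr}M$. These equations determine the symmetric matrix in (3).

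(ii) Since $N_e\ge r_i$, we have $\tau_i+w_i=\kappa_ir_i^2\le q\tau_i$. Taking the trace in (3) gives

$$
q\sum_e\tau_e=\sum_e\kappa_eN_e^2=n+\sum_i(\tau_i+w_i).
$$

Thus $(q-1)\sum_e\tau_e\le n+3$.

(iii) *Lower bounds.* By (3), $\sum_j\tau_{ij}(qr_i^2/N_{ij}^2-1)=w_i$. Each row therefore has an active entry, which we call its *anchor*, with

$$
N_e\le\sqrt q\,r_i,\qquad T_e\ge\tau_e/w_i\ge\frac1{q(n+1)} .
$$

The inequality $B_e\le\bar a_i$ gives $\tau_e/w_i\le Ms_e$ for every entry, with $M$ moderate. So the anchor's slack has a moderate lower bound. The identity

$$
N_e^{p+2}=T_e\,(r_i/N_e)\,(s_e/\theta_e)^p\tag{5}
$$

then gives a moderate lower bound for the anchor's $N_e$, and hence for $r_i$.

Suppose some entry had $N_e>2s_e$. Then $2^pN_e^2\le T_e\le Ms_e+2\delta\le MN_e+1$. This is impossible because $N_e\ge r_i$ has a moderate lower bound. Thus $N_e\le2s_e$ everywhere.

*Upper bounds in row $0$.* Since $s_eU_e\le\eta w_i$, part (ii) gives $\sum_es_eX_e=O(n)$. By Lemma 4.2, $s_{00}=O(n^2)$, and each column $j\ge1$ contains a slack of size $O(n^2/\epsilon)$. By (4) and positivity, every $s_{0j}$ is moderate.

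Consequently the points $y_j$ have diameter at most a moderate number $A$. Each $x_i$ lies in their convex hull, by (3). By (4), the slacks within any row differ by at most a moderate amount. It remains to bound one slack in each row $i\ge1$.

- If $r_i\le A$, then (5) bounds the anchor's slack.
- If $r_i>A$, then $q\tau_i=\sum_j\kappa_{ij}N_{ij}^2\le2(\tau_i+w_i)$, so $\tau_i\le w_i$. Hence $w_i\min_js_{ij}\le\sum_js_{ij}X_{ij}\le(16p+n+1)w_i$.

All $s_e,N_e,r_i$ are therefore moderate, and $T_e\le Ms_e+2\delta$. For an active entry, $(\theta_eN_e/s_e)^p\ge\delta r_i/N_e^3\ge2^{-p}$. This gives $s_e\le512N_e$.

(iv) For $\eta>0$ and $i\ge1$, the bound $U_e\le\bar a_i\le2w_i$ gives $s_e\ge\eta/4$. At the anchor, $s_e\le512\sqrt q\,r_i$. ∎

### B.4 Proof of Theorem 4.4

There are only $O(m)$ added entries, so we consider the original ones. Write

$$
\tfrac\Lambda p\log_2T_e=v_e+\xi_e,\qquad v_e=\tfrac\Lambda p\log_2(N_e^qs_e^{-p}r_i^{-1}).
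$$

For each $z$, there are points $x_i',y_j'$ in dimension $O(\Lambda^2\log m)$ whose distances agree with those of $x_i,y_j$ within a factor $2^{1/(2\Lambda)}$. The corresponding values $v'_e$ satisfy $|v_e'-v_e|\le1$.

Let $k_e$ be $\lceil-v'_e\rceil$ clipped to $[-2,\Lambda]$. Since $0\le\xi_e\le\Lambda$, the following implications hold even when clipping occurs:

$$
T_e\ge2^{-p/\Lambda}\ \Rightarrow\ \xi_e\ge k_e-2,\qquad 
\xi_e\ge k_e+2\ \Rightarrow\ T_e\ge2^{p/\Lambda}.\tag{6}
$$

The vector $(k_e)$ is determined by the signs of the polynomials

$$
(r_i^2+\|x_i'-y_j'\|^2)^q-2^{-2kp/\Lambda}s_e^{2p}r_i^2,\qquad -2\le k\le\Lambda .
$$

There are $mn(\Lambda+3)$ of them. They have degree at most $2q$ in $V=O(m\Lambda^2\log m)$ variables, with $V\ge m$, and they do not involve $\xi$. So $(k_e)$ belongs to a deterministic family of size $2^{O(V\Lambda)}$. If there are fewer than $V$ polynomials, the trivial bound $3^V$ suffices.

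Fix a vector in this family. Let $A_-$ count the entries with $\xi_e\ge k_e-2$, and let $A_+$ count those with $\xi_e\ge k_e+2$. For $-2\le k\le\Lambda$,

$$
\Pr[\xi_e\ge k-2]\le16\Pr[\xi_e\ge k+2]+2^{3-\Lambda}.
$$

Hence $\mathbb EA_-\le16\,\mathbb EA_++8m$.

By limited independence, each inequality $|A_\pm-\mathbb EA_\pm|\le\frac12\mathbb EA_\pm+4J$ fails with probability at most $8\cdot2^{-J}$. By the choice of $J$, both hold for the whole family with probability at least $1-2^{-m}$.

If $\max_eT_e<2^{p/\Lambda}$, then (6) gives $A_+=0$. Thus $\mathbb EA_+\le8J$, and so $A_-=O(J)$. The first implication in (6) finishes the proof. ∎

### B.5 Proof of Theorem 5.1

Fix a center. Quantities written without an argument are evaluated there. Put $\bar\tau_e=\tau_e+2\delta w_i$, so that $w_iT_e\le\bar\tau_e$. Let $\mathcal V_i$ be the space of directions that change only $(\zeta_i,r_i,x_i)$.

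The first lemma separates the motion of the columns from that of individual rows.

**Lemma B.1.** *Every direction can be written as $h=\tilde h+\sum_ih_i$ with $h_i\in\mathcal V_i$, where*

$$
\|h\|_\tau^2=\|\tilde h\|_\tau^2+\sum_i\|h_i\|_\tau^2,\qquad 
\max\Big\{\|\tilde h\|_\infty^2,\ \sum_k\frac{\dot Y_{kk}^2}{Y_{kk}^2}\Big\}\le q\|\tilde h\|_\tau^2 .
$$

*Every $h'\in\mathcal V_i$ satisfies*

$$
\|h'\|_\infty^2\le\|h'\|^2/r_i^2\le q\|h'\|_\tau^2/\tau_i .\tag{7}
$$

*Finally, $\sum_e\bar\tau_e|h|_e^2\le2\|h\|_\tau^2$ and $\bar\tau_i\le2\tau_i$.*

*Proof.* Let $W$ be the linear map with $Wy_j=(\dot\gamma_j,\dot y_j)$ for all $j$. Let $\tilde h$ have the same column components as $h$, with $\dot r_i=0$ and $(-\dot\zeta_i,\dot x_i)=Wx_i$. Along $\tilde h$,

$$
(\dot s_e,\ \dot x_i-\dot y_j)=W(x_i-y_j).
$$

Hence $\|\tilde h\|_\infty\le\|W\|_F$. The third identity of (3) gives $q\|\tilde h\|_\tau^2=\|W\|_F^2$. The first identity shows that $\tilde h$ is $\tau$-orthogonal to every $\mathcal V_i$. The numbers $\dot Y_{kk}/Y_{kk}$ are the diagonal entries of $\dot YY^{-1}$, which is a submatrix of $W$.

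Inequality (7) follows from $N_e\ge r_i$ and $\sum_j\tau_{ij}/N_{ij}^2=\kappa_i/q\ge\tau_i/(qr_i^2)$.

Using $w_i\le q\tau_i$ and $\sum_iw_i\le3$, we obtain

$$
\sum_ew_i|h|_e^2\le2(n+1)\sum_iw_i\big(\|\tilde h\|_\infty^2+\|h_i\|_\infty^2\big)\le2(n+1)q^2\|h\|_\tau^2 .
$$

The last two claims now follow from the value of $\delta$. ∎

Let $\mathcal B=\{z:\|z-z_t\|_t\le p^{-3}\}$. By Theorem 4.3(iii), each of $s_e,N_e,r_i$ changes on $\mathcal B$ by a factor $1\pm2p^{-3}$. Hence $T_e$ stays within a factor two of its central value. By Lemma B.1, so does $Y_{kk}$. In particular, $\mathcal B$ lies in the domain. Theorem 4.3 also gives

$$
N_e\le2p\eta\lesssim r_i\qquad\text{whenever }\lambda_e>0 .\tag{8}
$$

For a linear functional $g$, let $\|g\|_*$ be the least $A$ such that

$$
|g(h)|\le A\|h\|_H\ \text{ for all }h,\qquad 
|g(h)|\le A\Big(\frac{\tau_i\|h\|}{r_i}+\lambda_ir_i|\dot\zeta_i|\Big)\ \text{ for all }i\text{ and }h\in\mathcal V_i .
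$$

Lemma B.1 and Cauchy–Schwarz give the implication

$$
|g(h)|\le\sum_e\bar\tau_eu_e|h|_e\ \text{ for all }h\quad\Longrightarrow\quad 
\|g\|_*\le2\max\Big\{\max_eu_e,\ \Big(\sum_e\bar\tau_eu_e^2\Big)^{1/2}\Big\}.\tag{9}
$$

Call a $C^3$ function $F$ on $\mathcal B$ *regular* if $\nabla^2F(z_t)[h,h]\gtrsim\|h\|_H^2$ and

$$
F=\text{affine}+\sum_eF_e+\sum_e\chi_e(s_e(z))-\log\det Y,
$$

where, throughout $\mathcal B$ and for $k=2,3$,

$$
|\nabla^kF_e[h^1,\dots,h^k]|\lesssim\bar\tau_e\prod_l|h^l|_e,\qquad 
|\chi_e^{(k)}|\lesssim\lambda_eN_e^{2-k}.
$$

**Lemma B.2.** *For a regular $F$ there is $Q=p^{O(1)}$ such that, whenever $\|z-z_t\|_t\le1/Q$,*

$$
Q^{-1}\|h\|_H^2\le\nabla^2F(z)[h,h]\le Q\|h\|_H^2,
$$

$$
\|\nabla^2F(z)^{-1}g\|_t\le Q\|g\|_*,\qquad \|\nabla^3F(z)[h,h',\cdot]\|_*\le Q\|h\|_t\|h'\|_t .
$$

*If $\|\nabla F(z_t)\|_*\le Q^{-3}$, then $F$ has a stationary point within distance $2Q\|\nabla F(z_t)\|_*$ of $z_t$.*

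*Proof.* *Derivative bounds.* Sum the termwise bounds, and use Lemma B.1 and $|\dot s_e|\le N_e|h|_e$. This gives

$$
|\nabla^2F[h,h']|\lesssim\|h\|_H\|h'\|_H,\qquad 
|\nabla^3F[h,h',h'']|\lesssim\|h\|_t\|h'\|_H\|h''\|_H .
$$

If the last argument $h^k$ lies in $\mathcal V_i$, only the entries of row $i$ contribute. By (7) and (8), for $k=2,3$,

$$
|\nabla^kF[h^1,\dots,h^k]|\lesssim\prod_{l<k}\|h^l\|_\infty\cdot
\Big(\frac{\tau_i\|h^k\|}{r_i}+\lambda_ir_i|\dot\zeta^k_i|\Big).\tag{10}
$$

These estimates prove the bound on the third derivative and the two-sided bound on the Hessian.

*The inverse at the center.* Let $K=\nabla^2F(z_t)$, and suppose $Kh=g$ with $\|g\|_*=1$. From $\|h\|_H^2\lesssim g(h)$ we get $\|h\|_H\lesssim1$. Decompose $h$ by Lemma B.1, so that $\|\tilde h\|_\infty\lesssim1$.

Different rows do not interact in $K$. For $h'\in\mathcal V_i$, inequality (10) therefore gives

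$$
|K[h_i,h']|=|g(h')-K[\tilde h,h']|\lesssim\frac{\tau_i\|h'\|}{r_i}+\lambda_ir_i|\dot\zeta_i'|.\tag{11}
$$

Let $u$ be the $\zeta_i$-component of $h_i$, and put $E=\tau_i\|h_i\|^2/r_i^2+\lambda_iu^2$. Take $h'=h_i$ in (11). By (7) and Cauchy–Schwarz,

$$
E\lesssim K[h_i,h_i]\lesssim\sqrt{(\tau_i+\lambda_ir_i^2)E}.
$$

Since $E\ge(\tau_i+\lambda_ir_i^2)u^2/r_i^2$, it follows that $|u|\lesssim r_i$.

Next let $h'$ be $h_i$ with its $\zeta_i$-component removed. Then $\|h_i-h'\|_\infty\lesssim1$. By (7), (10) and (11),

$$
\tau_i\|h'\|^2/r_i^2\lesssim K[h',h']=K[h_i,h']-K[h_i-h',h']\lesssim\tau_i\|h'\|/r_i .
$$

The weight $\tau_i$ cancels, however small it is. Thus $\|h_i\|_\infty\lesssim1$ for every row, and $\|h\|_t\lesssim1$. A Neumann series and the bound on the third derivative extend this estimate to a ball of radius $p^{-O(1)}$.

*Existence.* Run Newton's method from $z_t$, and let $g_k$ be the $*$-norm of the $k$-th gradient. The $k$-th step has length at most $Qg_k$, and $g_{k+1}\le Q^3g_k^2/2\le g_k/2$. The total length is at most $2Qg_0\le1/Q$. So the iterates stay in the ball and converge to a stationary point. ∎

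We now prove the theorem.

*Regularity of $G_{t'}$ for $t\le t'\le2t$.* The lower bound on the Hessian follows from Lemma 4.1, the inequality $s_e\le512N_e$ on active entries, and the definition of $\lambda_e$. We check the upper bounds term by term.

- The derivatives of $\log T_e$ of order at most three are $O(p)\prod_l|h^l|_e$, because $N_e\le2s_e$. The first three derivatives of $\ell\mapsto\varphi(e^\ell)$ are $O(e^\ell)$. So $w_i\varphi(T_e)$ may be placed in $F_e$.
- Split $-w_i\log r_i$ among the entries of row $i$ with coefficients $w_i\tau_e/\tau_i\le q\tau_e$.
- If $\lambda_e>0$, take $\chi_e=t'\eta U_e(z)$. The value of $U_e$ changes by at most a factor two on $\mathcal B$, and (8) gives the required bounds.
- Every other nonzero entropic term has $v=s_e(z)/\eta\ge p/2$. Since $t'e^{1-v}v^3\le\delta$, it may be placed in $F_e$.

Lemma B.2 gives the Hessian bounds of the theorem. With Taylor's formula, it also gives

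$$
\|z'-z_t\|_t\le\tfrac12Q^2\|z-z_t\|_t^2 .\tag{12}
$$

*The second line of Algorithm 1.* Differentiating $\kappa_e$ in the same way gives, for every $z'\in\mathcal B$,

$$
|\kappa_e(z')-\kappa_e|\lesssim\bar\tau_e|z'-z_t|_e/N_e^2 .\tag{13}
$$

Combine this with (3), Theorem 4.3(ii) and Lemma B.1. On a ball of radius $p^{-O(1)}$ we obtain

$$
\tfrac12\|h\|_\tau^2\le\sum_e\kappa_e(z')\big(\dot s_e^2+\|\dot x_i-\dot y_j\|^2+\dot r_i^2\big)\le2q\|h\|_\tau^2 .\tag{14}
$$

Let $\Pi$ keep only the components $\zeta,\gamma,r$. By (13) and (14), the convex function

$$
F(\hat z)=S_{\kappa(z')}(\hat x,\hat Y)+\tfrac12\|\Pi(\hat z-z_t)\|_H^2
$$

is regular. The center is stationary for $S_\kappa$, so

$$
\nabla F(z_t)[h]=\sum_e(\kappa_e(z')-\kappa_e)\langle x_i-y_j,\dot x_i-\dot y_j\rangle .
$$

By (9) and (13), $\|\nabla F(z_t)\|_*\lesssim\|z'-z_t\|_t$.

Lemma B.2 gives a stationary point of $F$ within distance $p^{O(1)}\|z'-z_t\|_t$. The Hessian there is positive definite, so its $(x,Y)$ part is the unique minimizer of $S_{\kappa(z')}$. Neither $\Pi$ nor $I-\Pi$ increases $\|\cdot\|_t$. Hence $\|z^+-z_t\|_t\lesssim\|z'-z_t\|_t$, and (12) completes the proof. ∎

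### B.6 Proof of Theorem 5.2

*Recovering one coordinate.* The function $S_{\hat\kappa}$ separates over the $n$ coordinates of the points. Let $A_k$ be the bipartite Laplacian with weights $\hat\kappa$, with the column vertices $0,\dots,k-1$ deleted. Let $\mathbf e_k$ indicate column vertex $k$.

The vector of $k$-th coordinates minimizes $\frac12v^\top A_kv-\log(\mathbf e_k^\top v)$. It therefore equals

$$
A_k^{-1}\mathbf e_k\big/\sqrt{\mathbf e_k^\top A_k^{-1}\mathbf e_k}.
$$

One sparse solve recovers it. A sweep through all coordinates takes $\widetilde O(mn)$ operations and $\widetilde O(m)$ memory.

*Finding the active entries.* In one sweep, form a fresh random projection of the points that preserves squared distances within $1\pm1/p$. It yields estimates of all $T_e(z)$ within a factor two. In one pass over $C$, collect the set $\mathcal E$ of entries whose estimate is at least $\delta/8$.

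Both $z$ and $z'$ lie in $\mathcal B$, so $T_e(z')\le4T_e(z)$. Thus $\mathcal E$ contains every entry that is active at $z$ or at $z'$. Its members have $T_e(z)\ge\delta/16$, so Theorems 4.3(iii) and 4.4 give $|\mathcal E|=\widetilde O(m)$.

To generate $\xi_e$, evaluate a random polynomial of degree $J-1$ over a binary field of size at least $\max\{mn,2^\Lambda\}$. Count the leading zeros of the value, up to $\Lambda$. Fast multipoint evaluation in batches of $J$ costs $\widetilde O(1)$ per entry.

*The preconditioner.* The form $t\nabla^2Z(z)$ is a Laplacian form in $(\zeta,-\gamma)$. Compute a factor-two spectral sparsifier $\widetilde H$ of it, and put

$$
\mathcal K[h,h]=\widetilde H[h,h]+\sum_{e\in\mathcal E}\kappa_e(z)\big(\dot s_e^2+\|\dot x_i-\dot y_j\|^2+\dot r_i^2\big)+\sum_k\frac{\dot Y_{kk}^2}{Y_{kk}(z)^2}.
$$

By (14), Lemma B.1 and the estimates on the entropic terms in B.5, this form is within a factor $p^{O(1)}$ of $\|h\|_H^2$. It has one sparse block for $(\zeta,\gamma)$, a diagonal block for $r$, and one sparse block for each coordinate of $(x,Y)$. All blocks are diagonally dominant.

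Starting from $h=0$, iterate

$$
h\leftarrow(1-\alpha)h-\alpha\,\mathcal K^{-1}\big((\nabla^2G_t(z)-\mathcal K)h+\nabla G_t(z)\big),\qquad\alpha=p^{-O(1)} .
$$

By Theorem 5.1, the distance to the Newton direction contracts by $1-p^{-O(1)}$ in the $\mathcal K$-norm. Lemma B.1 and $\tau_i\ge\epsilon/(qm)$ give $\|h\|_t\lesssim\sqrt{m/\epsilon}\,\|h\|_H$. So $\widetilde O(1)$ iterations suffice.

*Storing the direction.* Put $d_e=\|x_i-y_j\|^2$. The term $w_i\varphi(T_e)$ is a function of $(s_e,r_i,d_e)$, and its derivative in $d_e$ is $\kappa_e(z)/2$. Consequently $\nabla^2G_t(z)-\mathcal K$ is a quadratic form in $\dot\zeta,\dot\gamma,\dot r$ and $(\dot d_e)_{e\in\mathcal E}$ alone.

By induction, the $(x,Y)$ part of each iterate has the form

$$
\mathcal K^{-1}\Big(\sum_{e\in\mathcal E}\beta_e\nabla d_e+\beta_0\nabla\log\det Y\Big).
$$

We store only the coefficients $\beta$ and the components $\dot\zeta,\dot\gamma,\dot r$. One sweep, with two sparse solves per coordinate, computes all $\dot d_e$. One pass over $C$ applies $\nabla^2Z$. These data give the next iterate. A final sweep computes $d_e(z')$ for $e\in\mathcal E$, and hence $\kappa(z')$.

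*Precision.* By Theorem 4.3(iii), Lemma B.1 and (8), the norms $\|\cdot\|_\tau$, $\|\cdot\|_H$ and $\|\cdot\|_t$ are within a factor $M=(m/\epsilon)^{O(1)}$ of the Euclidean norm. By (14), the Laplacian blocks built from the weights of the iterates have eigenvalues in $[M^{-O(1)},M^{O(1)}]$.

Once $\mathcal E$ and $\widetilde H$ are fixed, each stage above is therefore locally Lipschitz in its stored input, with constant $2^{\widetilde O(1)}$. The coordinates within a sweep are independent, so there are only $\widetilde O(1)$ successive stages. Errors are amplified by at most $2^{\widetilde O(1)}$. Solving the sparse systems and rounding to a sufficiently large $\widetilde O(1)$ number of bits gives total error at most $\sigma$.

The failure probability of each randomized subroutine can be made $(\epsilon/m)^{c'}$ at a polylogarithmic cost. A union bound finishes the proof. ∎

### B.7 Proof of Lemma 5.3

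At the center, $t\nabla Z=-\nabla\Psi$, and only the $(\zeta,\gamma)$ components of this vector are nonzero. Hence

$$
\nabla G_{t'}(z_t)[h]=(t'/t-1)\sum_ep\tau_e\,\dot s_e/s_e .
$$

We have $|\dot s_e|/s_e\le2|h|_e$. Theorem 4.3(ii) and Lemma B.1 give $\sum_e\bar\tau_e\le n$. By (9),

$$
\|\nabla G_{t'}(z_t)\|_*\lesssim\sqrt n\,(t'/t-1).
$$

The function $G_{t'}$ is regular at $z_t$. Lemma B.2 gives the existence of $z_{t'}$ and the bound on its distance.

The two norms $\|\cdot\|_\infty$ are within a factor two, because $z_{t'}\in\mathcal B$. Both forms $\|h\|_H^2$ are within a factor $p^{O(1)}$ of $\nabla^2G_{t'}(z_{t'})[h,h]$. Enlarging $L$ completes the proof. ∎

### B.8 Proof of Theorem 5.4

*Counting the steps.* We show that $\|z-z_t\|_t\le\rho$ after each execution of line 2. This holds initially. When $t$ increases to $t'$, Lemma 5.3 gives

$$
\|z-z_{t'}\|_{t'}\le2L\rho\le1/L .
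$$

By Theorem 5.1, the error after the step is at most $4L^3\rho^2+\sigma\le\rho$.

The loop therefore runs correctly for its $O(L^4\sqrt n\log t_{\max})$ iterations. Line 3 reduces the error to $2^{-p}$, by quadratic convergence. The resource bounds and the success probability follow from Theorems 4.4 and 5.2 and a union bound.

*The gap at the last center.* Put $\psi(u)=\eta u(\log u-2)$. This function is nonincreasing on $[0,2]$. For $\eta>0$,

$$
\min_{u\ge0}\{su+\psi(u)\}=-\eta e^{1-s/\eta},\qquad\text{attained at }u=e^{1-s/\eta}.\tag{15}
$$

With sums over the original indices only, define

$$
\Phi(X)=1+\sum_e\big((C_e-1)X_e+w_i\psi(X_e/w_i)\big),\qquad 
D=a^\top\zeta+b^\top\gamma-\eta\sum_eU_e .
$$

On $\Omega$, the function $\Phi$ differs from $f_\eta$ by a constant. Its dual objective is $D$, subject to $s\ge0$ when $\eta=0$. Also $-\max_\zeta D$ equals $\mathcal L_\eta$ up to a constant.

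Let $X=U+B$ be the plan at $z_{t_{\max}}$, and let

$$
\bar\Phi=\sum_eC_eX_e+\sum_{i\ge1,\,j\ge0}w_i\psi(X_{ij}/w_i).
$$

Use the marginals of $X$, the inequality $\psi(X_e/w_i)\le\psi(U_e/w_i)$, and (15). With Theorem 4.3(ii), they give

$$
\bar\Phi\le-Z+\sum_es_eB_e\le-Z+\epsilon/n .
$$

Since $B_{00}=X_{00}\ge1/n$, we also have $s_{00}\le\epsilon$. Positivity of the slacks gives $\zeta_0<0$, $\zeta_i<1$ and $\gamma_j<1+s_{00}\le2$. By Lemma 4.2, it follows that $-Z\le D+O(\epsilon)$.

By (15), the entries $(i,0)$ contribute at least $-3\eta e^{1-1/\eta}\ge-\epsilon$ to $\bar\Phi$. For $\eta=0$ their contribution is nonnegative. The entries $(0,j)$ contribute $\sum_{j\ge1}X_{0j}\ge1-\sum_{i,j\ge1}X_{ij}$. Hence

$$
\Phi(X)\le D+O(\epsilon).\tag{16}
$$

*Rounding.* For $\eta>0$, put $u_0=e^{1-1/\eta}\le\epsilon/n$. Then $|\psi'|\le1$ on $[u_0,2]$ and $|\psi|\le2u_0$ on $[0,u_0]$. Thus, for every $\eta\ge0$ and all matrices with entries in $[0,2w_i]$,

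$$
|\Phi(X)-\Phi(X')|\le2\sum_e|X_e-X'_e|+O(\epsilon).
$$

By Theorem 4.3(iii), an error of $2^{-p}$ in $z$ changes each $X_e$ by at most $\epsilon w_i/n$ and each $\gamma_j$ by at most $\epsilon$. So the scaling in line 4 removes total mass $O(\epsilon)$.

Adding the missing mass cannot increase $\Phi$, because $C_e\le1$ and $\psi$ is nonincreasing. By (16), $\Phi(\widehat X)\le D+O(\epsilon)$. Weak duality shows that $\widehat X$ and the central potentials are both $O(\epsilon)$-optimal. The computed $\gamma$ is also $O(\epsilon)$-optimal, since $\mathcal L_\eta$ is $2$-Lipschitz in the maximum norm.

The plan is described by $\zeta,\gamma$, the sparse matrix $B$, two scaling vectors, and at most $m+n$ added entries. When $\eta=0$ we have $U=0$, so the plan itself is sparse. ∎

### B.9 Proof of Corollary 5.5

Up to a constant, the subproblem is (1) with cost $C-\eta\log X^k$. Subtract the minimum from each row of this cost, and divide the objective by $\Delta$. Apply Theorem 5.4 with accuracy $\eta\mu/\Delta$. The semi-dual objective $\mathcal L^k$ of the subproblem then satisfies $\mathcal L^k(\gamma)-\min\mathcal L^k\le\eta\mu$.

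Write $X^{k\star}=X^k(\gamma^\star)$ for a minimizer $\gamma^\star$. Summing $X^{k\star}_{ij}\log(X^{k\star}_{ij}/X^k(\gamma)_{ij})$ and using the marginals of $X^{k\star}$ gives

$$
\eta\,D_\phi(X^{k\star},X^k(\gamma))=\mathcal L^k(\gamma)-\mathcal L^k(\gamma^\star)\le\eta\mu .\qquad∎
$$
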